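# The Reliability of Recursive Encodings of Real Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably trees with independent uniform labels in $[0,1]$ can be recursively encoded in $\mathbb R^m$ and decoded up to a fixed accuracy $\varepsilon<1/2$, if the single steps are $L$-Lipschitz. Up to factors depending only on $m$ and $\varepsilon$, the failure probability is at least $L^{-\frac23m^2-O(m)}$ on every tree structure with at least $m+2$ nodes, whereas a single system achieves $L^{-\frac23m^2+O(m)}$ on lists of every length. Rectifier networks of a size depending only on $m$ and $\varepsilon$ achieve the latter bound multiplied by the length of the list.

## 1. Introduction

Recursive auto-associative memories [13,17] store a list or tree in a vector of fixed dimension $m$ by repeating one encoding step, and restore it by repeating one decoding step. Hammer [5] examined what this dynamics can do in principle. Symbolic lists of any length fit into a fixed dimension. For real labels the answer is negative: a continuous encoding confuses two substantially different labelings of every structure with more than $m$ nodes [5, Theorem 6]. This result concerns the worst case and, as Hammer points out, makes no use of the recursion. We ask how far it extends to typical data. There the recursion matters, because it determines how strongly each label can be amplified.

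Topological obstructions have since been studied for feedforward autoencoders [1,6,7]. The closest work is that of Kvalheim and Sontag [6]. They show that the errors can be confined to a set of arbitrarily small measure if the code has at least the dimension of the data, and they observe that a Lipschitz constant bounds this measure from below [6, Remark 10]. In our setting that argument places a box of errors around one collision. It gives a failure probability of at least $L^{-\frac32m^2-O(m)}$ for steps with Lipschitz constant $L$, up to a factor independent of $L$. Regular coding of random real sequences is also the subject of analog compression [18], where the dimension of the code grows with the length. We know of no earlier determination of the reliability of recursive codes of fixed dimension.

We show that the optimal exponent for lists is $\frac23m^2+O(m)$. Section 3 proves the lower bound for arbitrary tree structures by forcing a whole family of collisions. Section 4 gives a matching construction whose error bound does not depend on the length, and a variant computed by networks of bounded size. Hence a memory of dimension $m$, which holds only $m$ real labels in the worst case, can hold arbitrarily many random labels at fixed accuracy with high probability.

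## 2. Definition of the dynamics

A tree of fan-out $k$ is either empty, written $\perp$, or has the form $a(t_1,\dots,t_k)$ with a label $a\in[0,1]$. Lists are the case $k=1$. Their labels $a_1,\dots,a_n$ are numbered from the root, and their *sublists* are their subtrees. We use the dynamics of [5].

**Definition 1** *A map $\mathrm{enc}:[0,1]\times(\mathbb R^m)^k\to\mathbb R^m$ and a point $s\in\mathbb R^m$ define*
$$\mathcal E(\perp)=s,\qquad \mathcal E(a(t_1,\dots,t_k))=\mathrm{enc}(a,\mathcal E(t_1),\dots,\mathcal E(t_k)).$$
*A map $\mathrm{dec}=(\mathrm{dec}_0,\dots,\mathrm{dec}_k):\mathbb R^m\to[0,1]\times(\mathbb R^m)^k$ and a Borel set $F\subset\mathbb R^m$ define a partial function by $\mathcal D(z)=\perp$ for $z\in F$ and otherwise*
$$\mathcal D(z)=\mathrm{dec}_0(z)\big(\mathcal D(\mathrm{dec}_1(z)),\dots,\mathcal D(\mathrm{dec}_k(z))\big).$$

Fix an accuracy $0<\varepsilon<1/2$. All spaces carry the maximum norm, and $L\ge1$.

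**Definition 2** *These data form an **$(m,L)$-system** if* enc *and* dec *are $L$-Lipschitz. The system **reproduces** $t$ if $\mathcal D(\mathcal E(t))$ has the structure of $t$ and all corresponding labels differ by at most $\varepsilon$. Otherwise it **fails** on $t$.*

A *random* tree has a given structure and independent uniform labels. Our bounds involve
$$\kappa(d)=\sum_{i=1}^d\min\Big\{2i,\frac{i+d}2\Big\}.$$
This equals $\frac23d^2+\frac d2$ if $3$ divides $d$, and is smaller by $\frac16$ otherwise. The letter $C$ denotes varying positive constants which depend only on $m$ and $\varepsilon$. We write $x^+=\max\{x,0\}$, and $\pi$ denotes coordinatewise truncation to $[0,1]$.

## 3. A lower bound for all tree structures

**Theorem 3** *Let $\gamma=(1-2\varepsilon)/7$. Every $(m,L)$-system fails on a random tree with at least $m+2$ nodes with probability at least*
$$(\gamma^2/2)^{m+2}\,L^{-\kappa(m+2)}.$$
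*This remains true if all labels except the first $m+2$ in breadth-first order are fixed arbitrarily.*

We need a combination of the theorems of Borsuk–Ulam and Brouwer. Statements of this kind are known [14,15], and we include a short derivation.

**Lemma 4** *Let $f:[0,1]^p\times S^n\to\mathbb R^n$ and $\varphi:[0,1]^p\times S^n\to[0,1]^p$ be continuous, with $f$ odd and $\varphi$ even in the second argument. Then $f(\lambda,u)=0$ and $\varphi(\lambda,u)=\lambda$ for some $(\lambda,u)$.*

**Proof:** For a point $(v_0,v)$ of the Euclidean sphere $S^p$ put $\lambda=\pi\big(v_0v/\max\{v_0^2,1/(p+1)\}\big)$. The pair
$$\big(f(\lambda,u),\;v-v_0\varphi(\lambda,u)\big)$$
defines a section of $n\xi_1\oplus p\xi_2$ over $\mathbb RP^n\times\mathbb RP^p$, where $\xi_1,\xi_2$ are the canonical line bundles of the factors. The top Stiefel–Whitney class $w_1(\xi_1)^nw_1(\xi_2)^p$ is nonzero, so the section has a zero [11, §4]. There $v=v_0\varphi$, hence $v_0^2\ge1/(p+1)$ and $\lambda=\pi(v/v_0)=\varphi$. □

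**Proof of Theorem 3:** Put $d=m+2$ and $\kappa=\kappa(d)$. Fix all but the first $d$ labels, denote these by $x\in[0,1]^d$, and let $E(x)$ be the code of the tree. Let $G_j(x)$ be obtained from $E(x)$ by applying the components of dec along the path to node $j$ and then $\mathrm{dec}_0$, disregarding $F$. The path to node $i$ has at most $i$ nodes. Hence
$$|G_j(x)-G_j(x')|\le\max_i L^{i+j}|x_i-x_i'|.\tag{1}$$
The system fails on $Z=\{x:|G_j(x)-x_j|>\varepsilon\text{ for some }j\}$.

*Reduction to slices.* Let $p=\lfloor d/3\rfloor$, $H=\{1,\dots,p\}$, $R=\{p+1,\dots,d\}$, and $W=\sum_{i\in R}(i+d)$. Then $\kappa=p(p+1)+W/2$. Call $J\subset R$ *light* if $\sum_{i\in J}(i+d)\le W/2$. For $o\in[0,\gamma]^R$ put
$$X_J=\{x\in[0,1]^d:x_i=o_i\text{ for }i\in R\setminus J\},\qquad X=\bigcup_{J\text{ light}}X_J,$$
$$\mu(o)=\sum_{J\text{ light}}\mathrm{vol}_{p+|J|}(Z\cap X_J).$$
Fubini's theorem gives $\int\mu(o)\,do\le2^d\,\mathrm{vol}(Z)$. It therefore suffices to show $\mu(o)\ge\gamma^dL^{-\kappa}$ for every $o$.

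Call $x$ *$j$-wrong* if $|G_j(x)-x_j|>\varepsilon+2\gamma$. If $x\in X_J$ is $j$-wrong and $j\le h$, then by (1) the box
$$B_h(x)=\{x'\in X_J:|x_i'-x_i|\le\gamma L^{-i-h}\text{ for all }i\}$$
lies in $Z$. Its volume in $X_J$ is at least $\gamma^dL^{-\sum_{i\in H\cup J}(i+h)}$.

Suppose that $J$ is light and $X_J$ contains a $j$-wrong point with $j\in H$. Since $i+p\le\frac23(i+d)$ for $i\le d$, and $W\ge(d-p)d\ge6p^2$, we have
$$\sum_{i\in H\cup J}(i+p)\le p(p+1)+p^2+W/3\le\kappa.$$
So one box $B_p(x)$ suffices. From now on we assume that no point of $X$ is $j$-wrong with $j\in H$.

*A family of collisions.* We claim that for every $z\in[\frac12-\gamma,\frac12+\gamma]^p$ some $x\in X$ satisfies $(G_1(x),\dots,G_p(x))=z$ and is $j$-wrong for some $j\le d$.

Identify $S^{m+1}$ with the boundary of $[-1,1]^d$. For $u\in S^{m+1}$ and $\lambda\in[0,1]^p$ define
$$x_i=u_i^++\lambda_i(1-|u_i|)\quad(i\in H),\qquad x_i=o_i+(1-o_i)u_i^+\quad(i\in R),$$
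and define $x'$ in the same way from $(\lambda,-u)$. One of the disjoint sets $\{i\in R:u_i>0\}$ and $\{i\in R:u_i<0\}$ is light, so $x$ or $x'$ lies in $X$. To force both into $X$ we equalize their distances from it, a device of Blagojević, Frick and Ziegler [2, Lemma 4.2]. Apply Lemma 4 to
$$f=\big(E(x)-E(x'),\ \mathrm{dist}(x,X)-\mathrm{dist}(x',X)\big),$$
$$\varphi_j=\pi\big(\lambda_j+z_j-\tfrac12(G_j(x)+G_j(x'))\big).$$
We obtain $x,x'\in X$ with the same code, and thus with the same values $G_j$.

Let $j\in H$. If $G_j(x)>z_j$, then $\varphi_j=\lambda_j$ forces $\lambda_j=0$, so $x_j=0$ or $x_j'=0$. If $G_j(x)<z_j$, then $\lambda_j=1$, so $x_j=1$ or $x_j'=1$. Since $\frac12-\gamma>\varepsilon+2\gamma$, either case yields a $j$-wrong point, contrary to our assumption. Hence $G_j(x)=z_j$.

Finally, $|u_j|=1$ for some $j\le d$. Then $|x_j-x_j'|\ge1-\gamma>2(\varepsilon+2\gamma)$, so $x$ or $x'$ is $j$-wrong. This proves the claim.

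*Counting.* Let each $z_j$ run through $\lceil L^{d-j}\rceil$ values in $[\frac12-\gamma,\frac12+\gamma]$ with mutual distances greater than $2\gamma L^{j-d}$. For each $z$ take the point of the claim and its box $B_d(x)$ in some $X_J$ with $J$ light. On this box $|G_j-z_j|\le\gamma L^{j-d}$ by (1), so the boxes are disjoint. Consequently
$$\mu(o)\ge\gamma^dL^{-W/2}\prod_{j=1}^pL^{d-j}L^{-j-d}=\gamma^dL^{-\kappa}.\qquad\square$$

Hence no choice of architecture or training method can push the exponent beyond $\frac23m^2+O(m)$. The bound even allows unbounded codes and a system designed for one particular structure.

## 4. Encoding and decoding of real valued lists

Fix an integer $q\ge1+1/\varepsilon$ and rescale the labels to $r_i=1+(q-1)a_i\in[1,q]$. It suffices to recover a number $\tilde r_i$ within distance $1$ of $r_i$ and to output $\pi((\tilde r_i-1)/(q-1))$. We use three elementary facts.

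First, a Lipschitz map on a subset extends to the whole space with the same constant, by McShane's theorem [10] applied to each coordinate. Outputs can be truncated to $[0,1]$ afterwards. So it is enough to define enc and dec on the relevant codes.

Second, as in [16], a finitely supported sequence of digits in $\{0,\dots,q\}$ can be stored as the *stack*
$$\langle\nu_1,\nu_2,\dots\rangle=\sum_iB^{-i}\nu_i\in[0,\tfrac12],\qquad B=2q+1.$$
Multiplication by $B$ gives a value in $[\nu_1,\nu_1+\frac12]$. Thus the top digit and the remaining stack are $3B$-Lipschitz piecewise linear functions of the stack, with $O(q)$ pieces.

Third, for $\alpha,\alpha'\ge0$ and $\rho,\rho'\in[0,1]$ we have
$$\alpha|\rho-\rho'|\le|\alpha\rho-\alpha'\rho'|+|\alpha-\alpha'|.\tag{2}$$
If $0\le\beta\le c\alpha$, it follows that
$$|\beta\rho-\beta'\rho'|\le c|\alpha\rho-\alpha'\rho'|+c|\alpha-\alpha'|+|\beta-\beta'|.\tag{3}$$

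A continuous device cannot round every input, but repeated amplification makes an undecided result exponentially unlikely. This is familiar from metastability in circuits [9]. Our systems shrink their stack while a rounding is undecided and expand it again later. By (3) this is a Lipschitz operation, and it prevents failures from accumulating along the list. Combined with shifted grids, in the manner of [12], it already gives a quadratic exponent.

**Theorem 5** *There is an $L_0$ depending only on $\varepsilon$ such that, for all $m\ge2$ and $L\ge L_0$, some $(m,L)$-system fails on a random list of any given length with probability at most $L^{-m^2/200}$.*

**Proof:** In this proof $C$ depends only on $\varepsilon$. Let $\ell=\lfloor m/2\rfloor$ and $\Lambda\ge8^4$. For $0\le j<\ell$ put $\nu_j(r)=\lfloor r+j/\ell\rfloor$ and $\Theta_j=\mathbb Z-j/\ell$. The code consists of the $\ell$ pairs $(\beta_j,\beta_j\rho_j)$, where
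$$\beta_j=\min\{1,\ \min_i\Lambda^i\,\mathrm{dist}(r_i,\Theta_j)\},\qquad\rho_j=\langle\nu_j(r_1),\dots,\nu_j(r_n)\rangle.$$
A new label $r$ turns a pair $(\alpha,\alpha\rho)$ into $(\beta,(\beta\nu_j(r)+\beta\rho)/B)$, where $\beta=\min\{1,\Lambda\alpha,\Lambda\,\mathrm{dist}(r,\Theta_j)\}$. This step is $C\Lambda$-Lipschitz. For $\beta\rho$ use (3). For $\beta\nu_j(r)$ note that $\nu_j(r)\ne\nu_j(r')$ implies $\beta,\beta'\le\Lambda|r-r'|$.

The decoder keeps each $\beta_j$, removes the top digit $\nu_j$ of each stack, and uses $\tilde r=\max_j\beta_j\nu_j$. It is $C$-Lipschitz by (2). It stops when all $\beta_j\rho_j$ vanish. Since $|\nu_j(r)-r|<1$, the list is reproduced whenever some $\beta_j$ equals $1$.

Call $i$ *critical* if $\mathrm{dist}(r_i,\frac1\ell\mathbb Z)<\Lambda^{-i}$. This has probability at most $2\ell\Lambda^{-i}$. Only critical positions can cause $\beta_j<1$, and position $i$ does so for at most $1+2\ell\Lambda^{-i}$ indices $j$. As $\sum_i2\ell\Lambda^{-i}\le\ell/2$, a failure requires $h=\lceil\ell/2\rceil\ge m/5$ critical positions. Its probability is at most
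$$(2\ell)^h\sum_{i_1<\dots<i_h}\Lambda^{-i_1-\dots-i_h}\le(4\ell)^h\Lambda^{-h(h+1)/2}\le8^{h^2}\Lambda^{-h^2/2}\le\Lambda^{-h^2/4}.$$
Choose $\Lambda=L/C$, which is at least $\max\{8^4,\sqrt L\}$ for $L\ge L_0$. □

Hence, by Theorem 3, the dimension needed for failure probability $\delta\le1/L$ on lists of every length is
$$m=\Theta\Big(\sqrt{\log(1/\delta)/\log L}\Big)\qquad(L\ge L_0),$$
with constants depending only on $\varepsilon$. We now match the factor $\frac23$ for fixed $m$ and growing $L$.

**Theorem 6** *For $m\ge3$ and every $L$ there is an $(m,L)$-system with $F=\{s\}$ which fails on a random list of any given length with probability at most $CL^{-\kappa(m-2)}$.*

We round the recent labels softly and compress them by a generic linear map, as in sparse recovery [3]. A visibly undecided rounding acts as an erasure, and a barely undecided one as an error at an unknown position. Weighting the two kinds differently, in the spirit of [4], produces the two terms in $\kappa$.

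Put $M=m-2$, $\kappa=\kappa(M)$, and $N=\lceil\kappa\rceil\ge M$. Let $\Lambda$ exceed a sufficiently large constant, and put $\eta=\Lambda^{-M}$. Let $\theta$ range over the thresholds $\frac12,\frac32,\dots,q-\frac12$, and write $[u]_h$ for the truncation of $u$ to $[-h,h]$.

A *configuration* consists of $r\in[0,q]^N$ and a scale $\beta\in[0,\eta]$. Put $h_i=\Lambda^{-i}$ for $i<M$ and $h_i=\beta$ for $M\le i\le N$, and define
$$u_{i\theta}=\Lambda^i(r_i-\theta),\qquad y_i=\tfrac12\sum_\theta\big([u_{i\theta}]_{h_i}+h_i\big),$$
$$e_i=\min_\theta|u_{i\theta}|,\qquad g_i=(h_i-e_i)^+.$$
Thus $y_i$ is a continuous nondecreasing staircase function of $r_i$. It equals $h_ir_i$ at the integers, and $g_i=2\,\mathrm{dist}(y_i,h_i\mathbb Z)$.

Choose $v_1,\dots,v_N\in\mathbb R^M$, independently of $\Lambda$, with the following property.

(G) If $|I|<M$ and $(n_i)_{i\notin I}$ is a nonzero integer vector with $|n_i|\le q$, then the vectors $v_i$, $i\in I$, together with $\sum_{i\notin I}n_iv_i$ are linearly independent.

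This excludes only finitely many proper algebraic sets. After a change of basis, $v_1,\dots,v_M$ are the unit vectors. Put
$$Vy=\sum_iy_iv_i,\qquad A=q\sum_{i\ge M}\|v_i\|,\qquad K=4(A+1).$$
Every position $i\le N$ has one of three types:

- *resolved* if $g_i=0$, with cost $0$;
- *doubtful* if $0<g_i<K\beta$, with cost $i+M$;
- *erased* otherwise, with cost $2i$.

Only positions $i<M$ can be erased. A configuration is *admissible* if it has no doubtful position or its total cost is less than $\kappa$. In either case position $N$ is resolved.

**Lemma 7** *Any two admissible configurations satisfy $\|y-y'\|\le C\Delta$, where $\Delta=\|Vy-Vy'\|+|\beta-\beta'|$.*

**Proof:** Assume $\beta\ge\beta'$. We have $|y_i-y_i'|\le q\beta$ for $i\ge M$, and therefore
$$\|y-y'\|\le\Delta+A\beta.\tag{4}$$
This settles the case $\beta\le2\Delta$. Otherwise $\beta'>\beta/2$ and $\|y-y'\|<(A+1)\beta$. Thus $|g_i-g_i'|<K\beta'$ for $i<M$, so a position erased in one configuration is not resolved in the other.

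Let $I$ be the set of positions which are unresolved in at least one configuration. We claim $|I|<M$. This is clear if neither has a doubtful position. Otherwise one of them has a doubtful position and hence cost below $\kappa$. The other has cost below $\kappa$ as well: this follows from admissibility unless all its unresolved positions are erased, in which case each of them costs at least as much in the first configuration. Now every $i\in I$ is doubtful in at least one configuration or erased in both. It contributes at least $\min\{4i,i+M\}$ to the sum of the two costs. Any $M$ positions would contribute at least $2\kappa$, which proves the claim.

Let $i\notin I$. If $i<M$, then $y_i-y_i'$ is a multiple of $\Lambda^{-i}\ge\Lambda\beta$ of modulus less than $(A+1)\beta$. So it vanishes, and we put $n_i=0$. If $i\ge M$, then $y_i-y_i'$ is within $q\Delta$ of $n_i\beta$ for some integer $|n_i|\le q$. Hence
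$$\Big\|\sum_{i\in I}(y_i-y_i')v_i+\beta\sum_{i\notin I}n_iv_i\Big\|\le C\Delta.$$
There are only finitely many choices of $I$ and $(n_i)$. If some $n_i\ne0$, then (G) gives $\beta\le C\Delta$, and (4) applies. Otherwise the independence of the $v_i$, $i\in I$, gives the assertion. □

**Proof of Theorem 6:** *The scale.* Put $b_i=\Lambda^{-i}$ for $i<M$ and $b_i=0$ for $i\ge M$. A *pattern* is a pair of disjoint sets $P\subset\{1,\dots,M-1\}$ and $\emptyset\ne Q\subset\{1,\dots,N\}$ with $\sum_{i\in P}2i+\sum_{i\in Q}(i+M)\ge\kappa$. An example is $(\emptyset,\{N\})$. For a list $t$, padded with $r_i=0$ beyond its end, let
$$\psi(t)=\min_{(P,Q)}\max\big(\{(e_i-b_i)^+:i\in P\}\cup\{|e_i-b_i|:i\in Q\}\big).$$
If $K\beta\le\psi(t)$, then $(r_1,\dots,r_N,\beta)$ is admissible. Indeed, its erased and doubtful positions would otherwise form a pattern with maximum below $K\beta$. Define
$$\beta(\perp)=\eta,\qquad\beta(a(t))=\min\{\eta,\ 2\beta(t),\ \psi(a(t))/K\}.$$
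All positions of the empty list are resolved, so every list now has an admissible configuration. Let $\nu_i$ be the number of thresholds below $r_i$, and let $\rho=\langle\nu_{N+1},\nu_{N+2},\dots\rangle$. The code of the list is
$$(Vy,\ \beta,\ \beta\rho)\in\mathbb R^m.$$

*The scale is usually $\eta$.* Let $0<\tau\le1$. The event $|e_i-b_i|<\tau K\eta$ has probability at most $C\tau\Lambda^{-i-M}$. For $i<M$, the event $(e_i-b_i)^+<K\eta$ has probability at most $C\Lambda^{-2i}$. Neither occurs at a padded position, where $e_i=\Lambda^i/2$. By independence, and since $Q\ne\emptyset$, summing over the patterns gives
$$\Pr(\psi(t)<\tau K\eta)\le C\tau\Lambda^{-\kappa}.\tag{5}$$
If $\beta(t)<\eta$, then for some $j\ge0$ the sublist obtained by removing $j$ labels has $\psi<2^{-j}K\eta$. Summing over $j$ gives $\Pr(\beta(t)<\eta)\le C\Lambda^{-\kappa}$, whatever the length.

*Encoding.* Call a quantity *controlled* if it is a $C\Lambda$-Lipschitz function of $a$ and the code of $t$. We must show that the code of $a(t)$ is controlled. Quantities belonging to $t$ carry a hat.

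By Lemma 7, $\hat y$ is a $C$-Lipschitz function of the code of $t$. So is every term $[\hat u_{i\theta}]_{\hat h_i}$: these terms are $1$-Lipschitz in $\hat h_i$, and for fixed $\hat h_i$ they are all nondecreasing in $\hat r_i$, so none changes by more than their sum. Hence the numbers
$$\tilde u_{1\theta}=u_{1\theta},\qquad\tilde u_{i\theta}=[u_{i\theta}]_{\Lambda\hat h_{i-1}}=\Lambda[\hat u_{i-1,\theta}]_{\hat h_{i-1}}\quad(2\le i\le N)$$
are controlled.

For $\Lambda\ge2K+1$ we have $\Lambda\hat h_{i-1}\ge b_i+2K\hat\beta\ge h_i$. Replacing $u$ by $\tilde u$ therefore alters a term of $\psi$ only if that term is at least $2K\hat\beta$ both before and afterwards. So the replacement changes neither $\beta$ nor $y$. Both are thus $C$-Lipschitz functions of $(\tilde u,\hat\beta)$, and hence controlled.

Finally, position $N$ of $t$ is resolved, so $\hat\beta\rho=(\hat y_N+\hat\beta\hat\rho)/B$ is controlled. Since $\beta\le2\hat\beta$, (3) shows that $\beta\rho$ is controlled. This defines a $C\Lambda$-Lipschitz map enc, with initial context $s=(0,\eta,0)$.

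*Decoding.* Now fix $\beta=\eta$. Every $y\in\prod_i[0,qh_i]$ arises from a configuration, and $y$ determines the types of all positions. Let $\Omega$ consist of the finitely supported sequences $\omega$ in $[0,q]$ for which $y=(h_i\omega_i)_{i\le N}$ is admissible and all $\omega_i$ with $i>N$ are integers. Put
$$\Phi(\omega)=\big(Vy,\ \eta,\ \eta\langle\omega_{N+1},\omega_{N+2},\dots\rangle\big).$$
This map is injective by Lemma 7.

The shift $S\omega=(\omega_2,\omega_3,\dots)$ preserves $\Omega$. The new position $N$ is resolved. For $i<N$, moving position $i+1$ to $i$ multiplies its value of $g$ by $h_i/h_{i+1}\in\{1,\Lambda\}$. Thus resolved positions stay resolved, erased positions stay erased, and no cost increases.

Define $\mathrm{dec}_1(\Phi(\omega))=\Phi(S\omega)$, and use $\tilde r=\omega_1=\Lambda y_1$ for the label. By Lemma 7 and the properties of stacks, dec is $C\Lambda$-Lipschitz.

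If $\beta(t)=\eta$, the code of $t$ is $\Phi(\omega)$ for some $\omega\in\Omega$ with $\lfloor r_i\rfloor\le\omega_i\le\lceil r_i\rceil$ for all $i$. So every label is recovered within $\varepsilon$, and $s=\Phi(0)$ is reached exactly at the end of the list.

Choose $\Lambda=L/C$. If this value is too small for the construction, then $L$ is bounded by a constant, and the assertion is trivial after enlarging $C$. □

Hence Theorem 3 is optimal up to a shift of the dimension by four and a factor independent of $L$. If the stack is never shrunk, the construction needs one dimension less and becomes piecewise linear, at the price of a factor $n$ in the bound.

**Theorem 8** *For $m\ge2$ and every $L$ there is an $(m,L)$-system in which* enc *and* dec *are feedforward networks with activation $x^+$, linear outputs, and at most $C$ neurons, with the following property. For every $n$, it reproduces a random list of length $n$ together with all its sublists with probability at least $1-CnL^{-\kappa(m-1)}$.*

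**Proof:** Use the preceding construction with $M=m-1$. By (5), all sublists have scale $\eta$ except with probability $Cn\Lambda^{-\kappa(M)}$. It suffices to implement both steps in this case, so we drop the coordinate $\beta$.

The admissible vectors $y$ at scale $\eta$ form a union of at most $C$ boxes. Let $Y$ be its closure, and let $C_0$ be the constant of Lemma 7. Then
$$U_i(z)=\min_{y\in Y}\big(y_i+C_0\|z-Vy\|\big)$$
is $C_0$-Lipschitz, and $U(Vy)=y$ on $Y$. For each box the minimum is the value of a linear program of size at most $C$. By duality it is a maximum of at most $C$ affine functions of $z$. So a network with at most $C$ neurons computes $U$.

The encoder recovers $\hat y$ with $U$, computes $y_1$ from the new label, and sets
$$y_{i+1}=\tfrac12\sum_\theta\big([2\Lambda(\hat y_i-\theta h_i)]_{h_{i+1}}+h_{i+1}\big),\qquad\eta\rho=(\hat y_N+\eta\hat\rho)/B.$$
The first formula is correct because $2(\hat y_i-\theta h_i)$ and $\hat u_{i\theta}$ have the same truncation to $[-h_i,h_i]$. The decoder consists of $U$, affine maps, removal of the top digit, and truncation of the label. Both maps need at most $C$ neurons and are $C\Lambda$-Lipschitz everywhere. Choose $\Lambda$ as before. □

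A memory which is filled step by step should be readable after every step. Let $n(m,L)$ be the largest $n$ such that some $(m,L)$-system reproduces a random list of length $n$ together with all its sublists with probability at least $1/2$.

**Corollary 9** *For $m\ge2$,*
$$\lfloor L^{\kappa(m-1)}/C\rfloor\le n(m,L)\le CL^{\kappa(m+2)},$$
*and the lower bound is achieved by networks with at most $C$ neurons.*

**Proof:** The lower bound follows from Theorem 8. For the upper bound, reveal the labels in blocks of $m+2$, starting at the end of the list. Given the earlier blocks, the system fails on the sublist beginning with the new block with probability at least $\delta$, the bound of Theorem 3. Thus $(1-\delta)^{\lfloor n/(m+2)\rfloor}\ge1/2$, which implies $n\le C/\delta$. □

## 5. Conclusion

We have quantified Hammer's obstruction for real labels in the case of uniform random data, fixed accuracy, and $L$-Lipschitz steps. For fixed $m$ and growing $L$, the optimal failure probability on lists has exponent $\frac23m^2+O(m)$, uniformly over all lengths of at least $m+2$. The same exponent describes how long a memory can be filled while remaining readable at every step, and for this task rectifier networks of bounded size attain it.

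Three questions remain open here: the linear term of the exponent, the optimal exponent for branching structures, where we have only the lower bound, and whether a fixed rectifier network can avoid the factor $n$ in Theorem 8. Our results concern existence, so they also leave open whether training procedures for tree autoencoders, such as that of [8], can find codes of this reliability.

## References

[1] Batson, J., Haaf, C. G., Kahn, Y. & Roberts, D. A. (2021) Topological obstructions to autoencoding. arXiv:2102.08380.

[2] Blagojević, P. V. M., Frick, F. & Ziegler, G. M. (2014) Tverberg plus constraints. *Bulletin of the London Mathematical Society* **46**:953–967.

[3] Donoho, D. L. & Elad, M. (2003) Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* **100**:2197–2202.

[4] Forney, G. D. (1966) Generalized minimum distance decoding. *IEEE Transactions on Information Theory* **12**:125–131.

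[5] Hammer, B. (2000) Limitations of hybrid systems. In *ESANN'2000 proceedings*, pp. 213–218. D-Facto.

[6] Kvalheim, M. D. & Sontag, E. D. (2024) Why should autoencoders work? *Transactions on Machine Learning Research*. arXiv:2310.02250.

[7] Kvalheim, M. D. & Sontag, E. D. (2025) Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807.

[8] Li, J., Xu, K., Chaudhuri, S., Yumer, E., Zhang, H. & Guibas, L. (2017) GRASS: generative recursive autoencoders for shape structures. arXiv:1705.02090.

[9] Marino, L. R. (1981) General theory of metastable operation. *IEEE Transactions on Computers* **30**:107–115.

[10] McShane, E. J. (1934) Extension of range of functions. *Bulletin of the AMS* **40**:837–842.

[11] Milnor, J. & Stasheff, J. (1974) *Characteristic Classes*. Princeton University Press.

[12] Ostrand, P. A. (1965) Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the AMS* **71**:619–622.

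[13] Pollack, J. (1990) Recursive distributed representations. *Artificial Intelligence* **46**:77–105.

[14] Ramos, E. A. (1996) Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry* **15**:147–167.

[15] Schick, T., Simon, R. S., Spież, S. & Toruńczyk, H. (2011) A parametrized version of the Borsuk–Ulam theorem. *Bulletin of the London Mathematical Society* **43**:1035–1047.

[16] Siegelmann, H. T. & Sontag, E. D. (1995) On the computational power of neural nets. *Journal of Computer and System Sciences* **50**:132–150.

[17] Sperduti, A. (1994) Labeling RAAM. *Connection Science* **6**(4):429–459.

[18] Wu, Y. & Verdú, S. (2010) Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory* **56**:3721–3748.
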